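\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\circled}[1]{\mbox{\textcircled{\scriptsize #1}}}

\title{A short convergence proof for the universal linear coupling method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nesterov's universal fast gradient method of 2013 attains the optimal rate on
every class of convex functions with H\"older continuous gradient, without
knowing the class. In 2017 Guminov, Gasnikov, Anikin and Gornov proved the same
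rate for a linear coupling method with exact line search. Their proof bounds the
smoothness estimate at every iteration by induction, and then solves a nonlinear
recurrence whose exponents depend on the class. We show that both steps can be
dropped. It is enough to examine one iteration, the one with the largest
estimate, and to use the usual growth bound of the smooth case. This gives an
elementary, self-contained proof of their theorem with the same algorithm,
hypotheses and constant.
\end{abstract}

\noindent\textbf{Keywords:} Convex optimization; Universal methods; Linear
coupling; Backtracking

\noindent\textbf{AMS Subject Classification:} 90C25, 68Q25

\section{Introduction}

Convex functions with H\"older continuous gradient form a scale of classes,
indexed by an exponent $\nu\in[0,1]$, which connects non-smooth and smooth
optimization. In high dimension the number of gradient evaluations needed to
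minimize such a function to accuracy $\eps$ is of order $\eps^{-2/(1+3\nu)}$
\cite{NY,NN}.

In \cite{N15} Nesterov reached this bound without knowledge of $\nu$, by letting
a fast gradient method adjust an estimate $L_k$ of the smoothness constant through
halving and doubling. Guminov, Gasnikov, Anikin and Gornov \cite{GGAG} carried
this rule over to the linear coupling scheme of Allen-Zhu and Orecchia \cite{AO},
where the gradient step may be replaced by steepest descent. Their main result
\cite[Theorem~2.4]{GGAG} is an explicit bound of optimal order on the number of
iterations of the resulting Universal Linear Coupling Method (ULCM).

The aim of this paper is a simpler proof of that theorem. A standard computation
shows that after $T$ iterations the error exceeds $\eps/2$ by at most a constant
over $A_T$, where $A_T$ is the sum of the step sizes. The difficulty is to bound
$A_T$ from below, since the estimates $L_k$ move in both directions and the
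tolerance of the acceptance test depends on them. Our argument uses only the two
numbers
\[
\Lambda=\max_{1\leq k\leq T}L_k,\qquad S=\sqrt{A_T\Lambda}.
\]
The growth bound of the smooth case reads $S\geq(T+1)/2$. The single iteration
which produced $\Lambda$ gives $\Lambda\leq 2MS^q$, where $q\in[0,1]$ and $M$ are
the constants defined in \eqref{eq:M}. Hence $A_T=S^2/\Lambda\geq S^{2-q}/(2M)$,
and this is the required bound.

The contribution is this argument, \textsc{Lemma \ref{lem:growth}}, which we have
not seen elsewhere. The other lemmas are known, and are proved here so that
nothing has to be quoted. The closest earlier idea known to us is that of
Yurtsever, Tran-Dinh and Cevher \cite{YTC}, who work with a different algorithm,
in which the estimates never decrease.

We first fix the notation and prove the one consequence of H\"older continuity
that we need. \textbf{Section 2} states the method, compares our route with the
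known ones and proves the theorem. \textbf{Section 3} treats inexact line search.

\subsection{Preliminaries}

The norm on $\R^n$ is Euclidean. We consider the problem
\[
f(x)\rightarrow\min_{x\in\R^n},
\]
where $f$ is convex and differentiable and has a minimizer $x^\ast$. For a
starting point $x_0$, the symbol $\Theta$ stands for any number with
$\Theta\geq\frac12\|x_0-x^\ast\|^2$.

\begin{definition}
An exponent $\nu\in[0,1]$ is \emph{admissible}, with constant
$M_\nu\in(0,\infty)$, if
\[
\|\nabla f(x)-\nabla f(y)\|\leq M_\nu\|x-y\|^\nu\qquad\forall x,y\in\R^n.
\]
\end{definition}

We assume that at least one exponent is admissible. In all the lemmas below an
admissible $\nu$ and an accuracy $\eps>0$ are fixed, and we write
\begin{equation}\label{eq:M}
q=\frac{1-\nu}{1+\nu}\in[0,1],\qquad
M=\left[\frac{qM_\nu}{\eps}\right]^{q}M_\nu,
\end{equation}
with the convention $0^0=1$.

\subsection{Inexact quadratic bound}

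Universal methods rest on the following inequality, which is due to Devolder,
Glineur and Nesterov \cite{DGN}; see also \cite[Lemma~2]{N15}.

\begin{lemma}\label{lem:quad}
If $\tau>0$ and $L\geq M\tau^{-q}$, then for all $x,y\in\R^n$
\[
f(y)\leq f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2+\frac{\tau\eps}{2}.
\]
\end{lemma}

\begin{proof}
Let $r=\|y-x\|$. Integration along the segment from $x$ to $y$ gives
\[
f(y)-f(x)-\langle\nabla f(x),y-x\rangle\leq\frac{M_\nu r^{1+\nu}}{1+\nu},
\]
which settles the case $\nu=1$. For $\nu<1$, the inequality between the weighted
arithmetic and geometric means gives
\[
(1+\nu)\,\frac{Lr^2+\tau\eps}{2}
=\frac{1+\nu}{2}\,Lr^2+\frac{1-\nu}{2}\,\frac{\tau\eps}{q}
\geq\left[L\left(\frac{\tau\eps}{q}\right)^{q}\right]^{\frac{1+\nu}{2}}r^{1+\nu}
\geq M_\nu r^{1+\nu},
\]
because the quantity in square brackets is at least
$M(\eps/q)^q=M_\nu^{2/(1+\nu)}$.
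\end{proof}

\section{Universal Linear Coupling Method}

Algorithm~\ref{alg} is the method of \cite{GGAG}. We call one pass through its
inner loop a \emph{trial}, and leave the variables of a trial without indices. As
in \cite{GGAG}, the minimum in the line search is supposed to be attained. Any
minimizer may be taken.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{ULCM($f$, $L_0$, $x_0$, $\eps$, $T$)}\label{alg}
\KwIn{objective $f$; initial estimate $L_0>0$; starting point $x_0$;
accuracy $\eps>0$; integer $T\geq0$.}
$y_0\gets x_0$, \ $z_0\gets x_0$, \ $\alpha_0\gets0$\;
\For{$k=0$ \KwTo $T-1$}{
  $L\gets L_k/2$\;
  \While{True}{
    $\alpha\gets\frac1{2L}+\sqrt{\frac1{4L^2}+\frac{\alpha_k^2L_k}{L}}$, \
    $\tau\gets\frac1{\alpha L}$\;
    $x\gets\tau z_k+(1-\tau)y_k$, \ $g\gets\nabla f(x)$\;
    $h\gets\argmin_{t\geq0}f(x-tg)$, \ $y\gets x-hg$, \ $z\gets z_k-\alpha g$\;
    \eIf{$\langle\alpha g,z_k-z\rangle-\frac12\|z_k-z\|^2
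      \leq\alpha^2L\left(f(x)-f(y)+\frac{\tau\eps}2\right)$}
      {\textbf{break} (the trial is accepted)\;}
      {$L\gets2L$ (the trial is rejected)\;}
  }
  $(L_{k+1},\alpha_{k+1},\tau_k,x_{k+1},y_{k+1},z_{k+1})
    \gets(L,\alpha,\tau,x,y,z)$\;
}
\Return{$y_T$}
\end{algorithm}

Put $A_k=\alpha_k^2L_k$, so that $A_0=0$. By the formula for $\alpha$, every trial
of iteration $k$ satisfies
\begin{equation}\label{eq:trial}
\alpha^2L=A_k+\alpha,\qquad \frac1\tau=\frac12+\sqrt{\frac14+A_kL}.
\end{equation}
In particular $\tau\in(0,1]$, and doubling $L$ does not increase $\tau$. For the
accepted trial we get
\begin{equation}\label{eq:acc}
A_{k+1}=A_k+\alpha_{k+1},\qquad
\tau_k=\frac{\alpha_{k+1}}{A_{k+1}}=\frac1{\sqrt{A_{k+1}L_{k+1}}}.
\end{equation}
Since $z_k-z=\alpha g$, the acceptance test divided by $\alpha^2L$ reads
\begin{equation}\label{eq:test}
\frac{\|g\|^2}{2L}\leq f(x)-f(y)+\frac{\tau\eps}2.
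\end{equation}

We begin by checking that the algorithm is well defined.

\begin{lemma}\label{lem:accept}
Every trial with $L\geq M\tau^{-q}$ is accepted, and every iteration consists of
finitely many trials.
\end{lemma}

\begin{proof}
If $L\geq M\tau^{-q}$, the line search and \textsc{Lemma \ref{lem:quad}} give
\[
f(y)\leq f\left(x-\frac gL\right)\leq f(x)-\frac{\|g\|^2}{2L}+\frac{\tau\eps}2,
\]
which is \eqref{eq:test}. If $L\to\infty$ within one iteration, then
$\alpha\to0$, so $L\tau^q\geq L\tau=1/\alpha$ eventually exceeds $M$.
\end{proof}

\subsection{Comparison with the known proofs}

From this point the proof in \cite{GGAG}, which follows the plan of \cite{N15},
estimates $A_T$ in three steps.
\begin{enumerate}
\item It shows by induction that $L_k\leq2M\tau_{k-1}^{-q}$ for every $k$.
Iterations without a rejected trial require a comparison of the weights $\tau$ of
two consecutive iterations.
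\item It turns this into the recurrence
$A_k-A_{k-1}\geq(2M)^{-\gamma}A_k^{1-\gamma}$, where
$\gamma=\frac{1+\nu}{1+3\nu}$.
\item It solves the recurrence with an inequality for differences of $\gamma$-th
powers.
\end{enumerate}
Grimmer \cite[Lemma~4.2]{G} performs the third step by concavity, but keeps the
bound at every iteration and the recurrence. The proof below has no counterpart of
the first two steps. Of the third it retains only the smooth case
$\gamma=\frac12$, where the inequality is a difference of squares. That case is
classical \cite{N13}, and it appears with a common upper bound on the $L_k$ in,
for example, \cite{GN}.

The recurrence can also be avoided by changing the algorithm. In the accelerated
method of \cite{YTC} the estimates never decrease and the weights are fixed in
advance, with $1/\tau_k\leq k+1$. The last estimate, which is the largest, is then
of order at most $MT^q$. This reasoning does not apply to ULCM, where
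$1/\tau_k=\sqrt{A_{k+1}L_{k+1}}$ can be much larger than $k$ if the estimates fall
and then rise again. We let $S=\sqrt{A_T\Lambda}$ take the place of $T$. No upper
bound on $S$ is needed, because a large $S$ forces a large $A_T$.

\subsection{Convergence Analysis}

We need two lemmas. The first is the usual potential estimate for accelerated
methods, as in \cite{AO} and \cite[Lemmas~2.2 and~2.3]{GGAG}, written as one
computation.

\begin{lemma}\label{lem:pot}
For every $T\geq1$
\[
f(y_T)-f(x^\ast)\leq\frac{\Theta}{A_T}+\frac\eps2.
\]
\end{lemma}

\begin{proof}
Let $\alpha,x,g$ belong to the accepted trial of iteration $k$. Then
\begin{align*}
\frac12\|z_{k+1}-x^\ast\|^2-\frac12\|z_k-x^\ast\|^2
&=\alpha\langle g,x^\ast-z_k\rangle+\frac{\alpha^2}2\|g\|^2\\
&\stackrel{\circled1}{=}\alpha\langle g,x^\ast-x\rangle
  +A_k\langle g,y_k-x\rangle+\frac{\alpha^2}2\|g\|^2\\
&\stackrel{\circled2}{\leq}\alpha f(x^\ast)+A_kf(y_k)-A_{k+1}f(y_{k+1})
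  +\frac{\alpha\eps}2.
\end{align*}
Step \circled1 uses $A_{k+1}x=\alpha z_k+A_ky_k$, which follows from
\eqref{eq:acc}. In step \circled2 the two inner products are bounded by convexity,
and the last term by \eqref{eq:test} multiplied by $A_{k+1}=\alpha^2L_{k+1}$. The
terms with $f(x)$ cancel because $A_{k+1}=A_k+\alpha$. Summing over
$k=0,\dots,T-1$ gives
$-\Theta\leq A_T\left(f(x^\ast)-f(y_T)+\frac\eps2\right)$.
\end{proof}

The second lemma replaces the three steps listed above.

\begin{lemma}\label{lem:growth}
If $L_0\leq4M$, then for every $T\geq1$
\[
A_T\geq\frac1{2M}\left(\frac{T+1}2\right)^{2-q}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda=L_j$ be the largest of $L_1,\dots,L_T$, and let
$S=\sqrt{A_T\Lambda}$. We have $A_1=1/L_1\geq1/\Lambda$, and for $2\leq k\leq T$
\[
\sqrt{A_k}-\sqrt{A_{k-1}}=\frac{\alpha_k}{\sqrt{A_k}+\sqrt{A_{k-1}}}
\geq\frac{\alpha_k}{2\sqrt{A_k}}=\frac1{2\sqrt{L_k}}\geq\frac1{2\sqrt\Lambda}.
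\]
Hence $S\geq(T+1)/2\geq1$.

We claim that $\Lambda\leq2MS^q$. Consider the iteration which produced $L_j$.
\begin{itemize}
\item If its first trial was accepted, then $L_{j-1}=2\Lambda$. By maximality of
$\Lambda$ this forces $j=1$, so $\Lambda=L_0/2\leq2M\leq2MS^q$.
\item Otherwise it rejected the trial with $L=\Lambda/2$. By \eqref{eq:trial} and
\eqref{eq:acc}, that trial had
$\tau\geq\tau_{j-1}=1/\sqrt{A_j\Lambda}\geq1/S$. So
\textsc{Lemma \ref{lem:accept}} gives $\Lambda/2<M\tau^{-q}\leq MS^q$.
\end{itemize}
Therefore
\[
A_T=\frac{S^2}{\Lambda}\geq\frac{S^{2-q}}{2M}
\geq\frac1{2M}\left(\frac{T+1}2\right)^{2-q}.\qedhere
\]
\end{proof}

We can now prove \cite[Theorem~2.4]{GGAG}. Both infima below are taken over the
admissible exponents, which amounts to setting $M_\nu=\infty$ for the others.

\begin{theorem}\label{thm:main}
Let $f$ be convex and differentiable, with a minimizer $x^\ast$ and at least one
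admissible exponent. Let $\eps>0$, $\Theta\geq\frac12\|x_0-x^\ast\|^2$ and
\[
0<L_0\leq\inf_\nu\,4\left[\frac{1-\nu}{1+\nu}\,\frac{M_\nu}{\eps}
\right]^{\frac{1-\nu}{1+\nu}}M_\nu.
\]
Then ULCM reaches accuracy $\eps$ in at most
\[
N=\inf_\nu\left[\frac{1-\nu}{1+\nu}\right]^{\frac{1-\nu}{1+3\nu}}
\left[\frac{2^{\frac{3+5\nu}2}M_\nu}{\eps}\right]^{\frac2{1+3\nu}}
\Theta^{\frac{1+\nu}{1+3\nu}}
\]
iterations. More precisely, $f(y_T)-f(x^\ast)\leq\eps$ for every integer
$T\geq\lfloor N\rfloor$.
\end{theorem}

\begin{proof}
Since $2-q=\frac{1+3\nu}{1+\nu}$, substituting \eqref{eq:M} shows that the
expression under the infimum in $N$ equals $2(4M\Theta/\eps)^{1/(2-q)}$. As
$T+1>N$, there is an admissible $\nu$ for which
\begin{equation}\label{eq:T}
\left(\frac{T+1}2\right)^{2-q}>\frac{4M\Theta}{\eps},
\end{equation}
and $L_0\leq4M$ for this $\nu$ by hypothesis.

If $T\geq1$, then \textsc{Lemma \ref{lem:growth}} and \eqref{eq:T} give
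$A_T>2\Theta/\eps$, and \textsc{Lemma \ref{lem:pot}} finishes the proof. If $T=0$,
then \eqref{eq:T} gives $M\Theta<\eps/4$, and \textsc{Lemma \ref{lem:quad}} with
$x=x^\ast$, $\tau=1$, $L=M$ yields $f(y_0)-f(x^\ast)\leq M\Theta+\eps/2<\eps$.
\end{proof}

\subsection{Role of the hypotheses}

The bound on $L_0$ was used only in the first case of
\textsc{Lemma \ref{lem:growth}}. Without it, that case still gives
$A_T=S^2/\Lambda\geq(T+1)^2/(2L_0)$. So for an arbitrary $L_0>0$ the conclusion of
\textsc{Theorem \ref{thm:main}} holds for all
$T\geq\max\{\lfloor N\rfloor,\,2\sqrt{L_0\Theta/\eps}\}$.

Nor does \textsc{Lemma \ref{lem:growth}} need the threshold $M\tau^{-q}$ to be a
power. Suppose that the inequality of \textsc{Lemma \ref{lem:quad}} holds whenever
$\tau\in(0,1]$ and $L\geq m(1/\tau)$, where $m(s)>0$ is non-decreasing and
$m(s)/s$ is non-increasing for $s\geq1$. Let $L_0\leq4m(1)$. The inner loop
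terminates because $m(1/\tau)\leq m(1)/\tau$ and $L\tau\to\infty$. The same two
cases give $\Lambda\leq2m(S)$, and hence
\[
A_T\geq\frac{S^2}{2m(S)}\geq\frac{s^2}{2m(s)},\qquad s=\frac{T+1}2.
\]
This covers a sum of $J$ functions with different H\"older exponents: take for $m$
the sum of their thresholds at accuracy $\eps/J$. Guarantees of this generality
are known for related methods \cite{G,N25,ZG}. In \cite[Lemma~4.3]{G} the
corresponding bound on $A_T$ is obtained from the recurrence by a dyadic
decomposition, which is not needed here.

\section{Line search}

The line search entered the proof once, through the inequality
$f(y)\leq f(x-g/L)$ in \textsc{Lemma \ref{lem:accept}}. Any choice of $y$ with
this property will do, including $y=x-g/L$ itself, so the minimum along the ray
need not be attained. An error can also be allowed, as in
\cite[Section~3]{GGAG}, provided that we add it to the tolerance of the test.

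\begin{theorem}
Let $\delta\geq0$. In Algorithm~\ref{alg}, let each trial choose any $y$ with
\[
f(y)\leq f\left(x-\frac gL\right)+\frac{\tau\delta}2,
\]
and replace $\eps$ by $\eps+\delta$ in the acceptance test. Under the hypotheses
of \textsc{Theorem \ref{thm:main}}, and with the same $N$, every iteration
terminates and $f(y_T)-f(x^\ast)\leq\eps+\delta/2$ for all
$T\geq\lfloor N\rfloor$.
\end{theorem}

\begin{proof}
The extra term $\tau\delta/2$ in the test absorbs the error in $y$. So
\textsc{Lemma \ref{lem:accept}} holds with the same $M$, and therefore so does
\textsc{Lemma \ref{lem:growth}}. \textsc{Lemma \ref{lem:pot}} holds with
$\eps+\delta$ in place of $\eps$. For $T\geq1$ we get $A_T>2\Theta/\eps$ as
before, and the error is at most $\eps/2+(\eps+\delta)/2$. The case $T=0$ is
unchanged.
\end{proof}

\section*{Conclusions}

The complexity bound of the Universal Linear Coupling Method follows from the two
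estimates used for smooth problems, together with an inspection of the iteration
at which the smoothness estimate is largest. Once the method is known to be well
defined, the bound on $A_T$ uses the H\"older condition at no more than one
rejected trial. The constant of \cite{GGAG} is recovered exactly, and the number
of iterations may be rounded down.

\end{document}
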